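# A nearly optimal inertial bundle method for quasi-monotone variational inequalities without continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many operator evaluations are needed to solve a quasi-monotone variational inequality on a bounded closed convex subset of a real Hilbert space. The operator is bounded and quasi-monotone on a neighbourhood of the feasible set. It may be set-valued and discontinuous, and no Minty solution is assumed. After normalization, a point is a $(\delta,\varepsilon)$-solution if operator values taken within distance $\delta$ of it satisfy the inequality on average, up to $\varepsilon$. For $\varepsilon\le\delta$, we give a deterministic method that finds such a point with $\delta^{-1}\varepsilon^{-2}$ evaluations, up to a power of $\log(2/\varepsilon)$. We prove that, in high dimension, every deterministic method needs $\Omega(\delta^{-1}\varepsilon^{-2})$ evaluations, even for positive multiples of monotone operators. For $\delta=\varepsilon$, the optimal deterministic dimension-free exponent is therefore $3$, while exponent $2$ suffices for maximal monotone operators.

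## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\rightrightarrows H$. The variational inequality problem (VIP) asks for $x\in C$ and $v\in Ax$ with
$$\langle v,y-x\rangle\ge0\qquad\forall y\in C.\tag{1}$$
A point $p\in C$ is a *Minty solution* if $\langle v,w-p\rangle\ge0$ for all $w\in C$ and $v\in Aw$.

For a single-valued, monotone and Lipschitz operator, the basic algorithm is Korpelevich's extragradient method [17]:
$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).$$
Censor et al. [8] replaced the second projection by a projection onto a half-space $T_n\supset C$. Yao et al. [23] added two inertial terms:
$$\begin{cases}z_n=x_n+\delta_n(x_n-x_{n-1}),\qquad w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_nAw_n),\\ x_{n+1}=(1-\alpha_n)z_n+\alpha_nP_{T_n}(w_n-\lambda_nAy_n).\end{cases}\tag{2}$$

Our starting point is the theorem of Li and Wang [18] that (2) converges weakly when $A$ is quasi-monotone on $H$. They assume that $A$ is Lipschitz, satisfies a weak closedness condition, has no zero in $C$, and admits a Minty solution. Related results are in [19, 22, 24]. In [18], the decrease of the energy comes from the Minty solution and the Lipschitz condition. Quasi-monotonicity enters only afterwards, to identify cluster points. We ask how fast the problem can be solved when these extra assumptions are removed, so that quasi-monotonicity itself has to drive the method.

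For set-valued operators, the projection methods in [4, 6] require a form of lower semicontinuity. The ellipsoid methods in [2, 21] have dimension-dependent bounds and assume a Minty solution, together with Lipschitz continuity or access to a resolvent. The closest earlier approach is Konnov's combined relaxation [15]. It collects operator values near the current point until they either nearly cancel or give a useful cut. The natural count for this approach, at radius $\delta$ and tolerance $\varepsilon$, is $\delta^{-2}$ cuts of $\varepsilon^{-2}$ evaluations each. We know of no better dimension-free bound in the literature for general quasi-monotone operators.

Without continuity, one operator value need not be small near a solution. We therefore use convex combinations of nearby values, following Goldstein [13]. This is a standard accuracy criterion in nonsmooth optimization [16, 25]. For general Lipschitz functions, it admits no deterministic dimension-free bound [11].

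**Our contributions:**

- Let $C$ be bounded, and let $A$ be bounded and quasi-monotone on a neighbourhood of $C$. For $\varepsilon\le\delta$, we find a $(\delta,\varepsilon)$-solution with $O(\delta^{-1}\varepsilon^{-2}\log^{24}(2/\varepsilon))$ evaluations (Theorem 4.2). We assume neither continuity nor a Minty solution, and $A$ may have zeros.
- For small $\delta$ and $\varepsilon$, we prove that deterministic methods need $\Omega(\delta^{-1}\varepsilon^{-2})$ evaluations in high dimension (Theorem 5.3). The hard operator is a continuous positive multiple of a monotone operator.
- For maximal monotone operators, a known technique gives $O(\varepsilon^{-2}\log^3(2/\delta))$ (Proposition 5.4). So the factor $\delta^{-1}$ is, up to logarithms, the exact price of quasi-monotonicity in the range $\varepsilon\le\delta$.

Instead of collecting new values after every cut, the method carries one bundle of values along. It moves each point almost within the hyperplane defined by its own operator value. As in (2), it uses a half-space projection and an inertial extrapolation. Our results count evaluations only. The constants are large, and we make no claim of practical efficiency.

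Sect. 2 contains definitions and two lemmas. Sect. 3 shows how to contract a bundle. The upper bound is proved in Sect. 4 and the lower bound in Sect. 5.

## 2. Preliminaries

We write $B(x,\rho)$ for the closed ball, $d_C$ for the distance to $C$, and $C_r=\{w:d_C(w)\le r\}$.

**Definition 2.1.** The operator $A$ is *quasi-monotone* on a set if, for all points $w,w'$ of that set and all $v\in Aw$, $v'\in Aw'$,
$$\langle v,w'-w\rangle>0\ \Longrightarrow\ \langle v',w'-w\rangle\ge0.$$
It is *pseudo-monotone* if the conclusion also follows from $\langle v,w'-w\rangle=0$.

**Definition 2.2.** Let $D$ bound the diameter of $C$, and let $G$ bound the norms of the values of $A$ on $C_{\delta D}$. A point $x\in C$ is a *$(\delta,\varepsilon)$-solution* if there are finitely many $w_i\in B(x,\delta D)$, values $v_i\in Aw_i$, and weights $\alpha_i\ge0$ with sum $1$ such that
$$\sum_i\alpha_i\langle v_i,w_i-y\rangle\le\varepsilon GD\qquad\forall y\in C.\tag{3}$$

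If $Ax$ is convex and $\delta=\varepsilon=0$, this is (1). Replacing each $w_i$ by $x$ changes the left side of (3) by at most $\delta GD$. Thus, for $\delta=\varepsilon$, the definition agrees up to a factor $2$ with requiring a small gap for some element of $\operatorname{conv}A(B(x,\delta D))$.

An *evaluation* of $A$ at $w$ returns one element of $Aw$, which the algorithm does not choose.

**Lemma 2.3.** (KKM lemma, see [12]) Let $F_1,\dots,F_n$ be closed subsets of $\operatorname{conv}\{w_1,\dots,w_n\}$. If $\operatorname{conv}\{w_i:i\in I\}\subset\bigcup_{i\in I}F_i$ for every nonempty $I$, then $\bigcap_iF_i\ne\emptyset$.

The *2-variation* of a finite sequence $Y$ in $H$ is
$$V(Y)=\max_{k_0<k_1<\cdots}\Big(\sum_i\|Y_{k_{i+1}}-Y_{k_i}\|^2\Big)^{1/2}.$$
It is a seminorm and does not increase under a nondecreasing change of index. Its square is superadditive over index intervals that share at most endpoints.

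The next lemma uses greedy vector balancing, as in herding [14].

**Lemma 2.4.** Let $b=2^j$. Any vectors $\zeta_1,\dots,\zeta_b$ of norm at most $\varrho$ can be ordered so that, for every sequence $Y_1,\dots,Y_b$ with mean $\tilde Y$,
$$\Big|\sum_i\langle\zeta_i,Y_i-\tilde Y\rangle\Big|\le j\varrho\sqrt b\,V(Y).$$

*Proof.* Given an even number $\beta$ of the vectors, match them in pairs. Give signs to the $\beta/2$ differences one after another, each making a nonpositive inner product with the preceding signed sum. This splits the vectors into two equal halves whose sums differ by at most $\varrho\sqrt{2\beta}$. Order all $b$ vectors by applying this splitting recursively.

For a dyadic block $I$ of length at least $2$, with halves $I',I''$, write $\zeta(\cdot)$ for sums and $\tilde Y(\cdot)$ for means. Then
$$\sum_i\langle\zeta_i,Y_i-\tilde Y\rangle=\frac12\sum_I\big\langle\zeta(I')-\zeta(I''),\tilde Y(I')-\tilde Y(I'')\big\rangle.$$
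The squared diameters of $Y$ on the $b/\beta$ blocks of length $\beta$ sum to at most $V(Y)^2$. By the Cauchy–Schwarz inequality, these blocks contribute at most $\varrho\sqrt b\,V(Y)$. There are $j$ lengths. ∎

## 3. Contraction of a bundle

In this section and the next, $0<\varepsilon\le\delta\le1$, and we use the following conditions:

(C1) $C$ is nonempty, closed and convex, with diameter at most $D$;

(C2) $A$ has nonempty values and is quasi-monotone on $C_{\delta D}$;

(C3) $\|v\|\le G$ whenever $w\in C_{\delta D}$ and $v\in Aw$.

By scaling, we take $D=G=1$. Fix $r\in(0,\delta]$. A *query* at $w\in H$ produces a *pair* $(w,u)$, where
$$u=\begin{cases}v/\|v\|,\quad v\in Aw,&w\in C_r,\\ (w-P_Cw)/d_C(w),&w\notin C_r.\end{cases}$$
A query costs one projection and at most one evaluation. If $v=0$, then $P_Cw$ is a $(\delta,0)$-solution and we stop. We may therefore assume that every $u$ is a unit vector.

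**Lemma 3.1.** Any two pairs satisfy
$$\langle u,w'-w\rangle>0\ \Longrightarrow\ \langle u',w'-w\rangle\ge0.\tag{4}$$
Moreover, if $w\notin C_r$, then $\langle u,w-y\rangle>r$ for all $y\in C$.

*Proof.* For $w\notin C_r$, convexity of $d_C$ gives
$$\langle u,w-y\rangle\ge d_C(w)-d_C(y)\qquad\forall y\in H.\tag{5}$$
This proves the last assertion. Condition (4) says that $\langle u,w-w'\rangle$ and $\langle u',w'-w\rangle$ are not both negative. If both points lie in $C_r$, this is (C2). Otherwise, apply (5) at the point farther from $C$. ∎

Call $\langle u,w-y\rangle$ the *depth* of the pair $(w,u)$ at $y$. The next lemma shows that a pair can be moved towards $y$ with control of its depth. For positive $t$, any change in the direction $u$ improves the bound.

**Lemma 3.2.** Let $t>\langle u,w-y\rangle$ and $0<s<1$. A query at $w'=(1-s)w+s(y+tu)$ gives
$$\langle u',w'-y\rangle\le t\langle u,u'\rangle=t-\frac t2\|u'-u\|^2.$$

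*Proof.* We have $\langle u,w'-w\rangle>0$, so $\langle u',w'-w\rangle\ge0$ by (4). The vector $y+tu-w'$ is a positive multiple of $w'-w$. Hence $\langle u',y+tu-w'\rangle\ge0$. ∎

The following is a finite form of an alternative due to Aussel and Hadjisavvas [3].

**Lemma 3.3.** For any finite family of pairs $(w_i,u_i)$, at least one of the following holds:

(i) some $p\in\operatorname{conv}\{w_i\}$ satisfies $\langle u_i,w_i-p\rangle\ge0$ for all $i$;

(ii) the family determines $z\in C_r$ and $\eta_0>0$ such that every pair $(w,u)$ with $\|w-z\|\le\eta_0$ satisfies $\langle u,w-z\rangle\ge0$.

*Proof.* If (i) fails, Lemma 2.3 gives a set $I$ and $z\in\operatorname{conv}\{w_i:i\in I\}$ with $\langle u_i,z-w_i\rangle>0$ for all $i\in I$. Applying (5) to the point $w_i$, $i\in I$, farthest from $C$ shows that all these points lie in $C_r$. Hence $z\in C_r$.

The strict inequalities persist for $w$ in a ball about $z$. By (4), $\langle u,w-w_i\rangle\ge0$ for such $w$ and all $i\in I$. Take the convex combination that defines $z$. ∎

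If (i) ever fails, the problem can be finished directly, as shown in the proof of Theorem 4.2. Until then, **we assume that (i) holds for every family of pairs already obtained**.

A *bundle* is a list of $m$ pairs, with repetitions allowed. It lies in a set if all its points do. For $a\in H$ and $\kappa>0$, define
$$g=\frac1m\sum_iu_i,\qquad \ell(y)=\frac1m\sum_i\langle u_i,w_i-y\rangle,\qquad \psi(a,\kappa)=\ell(a)+\frac\kappa2\|g\|^2.$$
Then
$$\ell(y)\le\psi(a,\kappa)+\frac{\|y-a\|^2}{2\kappa},\qquad |\psi(a,\kappa)-\psi(a',\kappa)|\le\|g\|\,\|a-a'\|.\tag{6}$$
Let $h>0$ and $R=\sqrt{\kappa h}$. If the bundle lies in $B(a,R)$ and $\psi(a,\kappa)<h$, then
$$\kappa\|g\|<3R.\tag{7}$$
Indeed, (i) gives $\ell(a)\ge-R\|g\|$, so $X=\kappa\|g\|/R$ satisfies $X^2/2-X<1$.

Algorithm 1 will either shrink the bundle or reduce the bound on $\psi$ by a fixed factor. Its input is a bundle lying in $B(x,\rho)$, an *anchor* $a$, numbers $\kappa,h>0$, and an integer $J\ge2400$. With $R=\sqrt{\kappa h}$, we require
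$$B(x,\rho)\subset B(a,R),\quad \psi(a,\kappa)<h,\quad h\le\rho J^{-7},\quad m\ge32\kappa/h,\quad m^3\le2^J.\tag{8}$$

The algorithm replaces one pair at a time. Let $g_k$ and $\psi_k$ be the values of $g$ and $\psi(a,\kappa)$ after $k$ replacements, and put $[k]_j=2^j\lfloor k/2^j\rfloor$. The current *target* $Y_k$ is the inertial extrapolation
$$y_k=a-\kappa g_k,\qquad Y_k=y_k+\frac1J\sum_{j=0}^{J-1}(y_k-y_{[k]_j}).\tag{9}$$

Pairs are scheduled by labels, using the binary counter of Bentley and Saxe [5]. Suppose that the labels $1,\dots,L$ have been issued. Cut this range into consecutive intervals whose lengths are the powers of $2$ in the binary expansion of $L$, longest first. These intervals are the *groups*. There is at most one group of each size, and a group that has disappeared never returns.

Time is counted in *ticks*. From its formation, a group of size $b$ works in *rounds* of $b$ ticks, calling one label per tick and each label once per round. It keeps a vector $\zeta_i$ for each of its labels. When the group is formed, all these vectors are zero and all its labels are *active*. The order of each round is chosen at its start by Lemma 2.4, using $\zeta_i$ for active labels and $0$ for the others.

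**Algorithm 1**

*Iterative step:*

1. Label the pairs $1,\dots,m$. Set $x_0=x$, $n=1$ and
$$N=\lceil J^5mR/\rho\rceil,\qquad \tau=\frac1{J^2N},\qquad \eta=\frac{h-\psi_0}{JN},\qquad \Lambda=12JR,\qquad s_b=1-(1-\tau)^b.$$
Whenever $\psi_k\le3h/4$, including at $k=0$, STOP EARLY.

2. Let $Z_n$ be the current target, and compute the centre $x_n=(1-\tau)x_{n-1}+\tau Z_n$.

3. Each group in turn calls its next label $i$. For a group of size $b$, the call has two parts.

   (a) *Exchange.* While the largest and smallest depths at the current target differ by more than $h/4$, replace a deepest pair by an unlabelled copy of a shallowest pair.

   (b) *Transport.* Record the current target as $Y(i)$. If a pair $(w,u)$ carries the label $i$, put $t=\langle u,w-Y(i)\rangle+\eta$ and query
   $$w'=(1-s_b)w+s_b(Y(i)+tu).$$
   The new pair replaces $(w,u)$ and keeps its label.

4. Each group that has just completed a round computes the mean $\tilde Y$ of its $b$ recorded targets. For every active label, set
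$$\zeta_i\leftarrow(1-s_b)\zeta_i+s_b(Y(i)-\tilde Y).$$
If now $\|\zeta_i\|>\tau b\Lambda$, deactivate $i$ and remove it from the pair carrying it, if there is one.

5. Give fresh consecutive labels to all unlabelled pairs, and update the groups. If $n=N$, STOP. Otherwise increase $n$ by $1$ and return to 2.

The output is the current bundle and the last computed centre $x'$.

**Remark 3.4.** By (8), $m\ge32R^2/h^2\ge32J^{14}R/\rho$. Hence
$$J^2\sqrt N\le m.\tag{10}$$
At most $m(N+1)<2^J$ labels are issued. So there are at most $J$ group sizes, and at most $JN\le2J^6mR/\rho$ queries are made.

Call an index $k$ *live* if $\psi_l>3h/4$ for all $l\le k$. Only targets with live indices are used. The purpose of the inertial term in (9) is to bound their 2-variation.

**Lemma 3.5.** Under (8), $\psi_k<h$ throughout Algorithm 1, and at most $2m$ exchanges occur. On the live indices,
$$V(Y)\le3JR,\qquad \|Y_k-a\|\le6JR.$$
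In every transport, $0<t\le20J^2h$.

*Proof.* We may assume $\psi_0>3h/4$, so that $0<\eta<h/4$. Define
$$\Phi_k=\psi_k+\frac1{2\kappa J}\sum_{j=0}^{J-1}\|y_k-y_{[k]_j}\|^2.$$
Replacing $(w,u)$ by $(w',u')$ changes $y_k$ by $-\kappa(u'-u)/m$. Expanding the squares gives
$$\Phi_{k+1}-\Phi_k=\frac{\langle u',w'-Y_k\rangle-\langle u,w-Y_k\rangle}{m}+\frac\kappa{m^2}\|u'-u\|^2-\frac{Q_{k+1}}{2\kappa J},\tag{11}$$
where
$$Q_k=\sum_{j<J,\ 2^j\mid k}\|y_k-y_{k-2^j}\|^2.$$
For the current bundle, we also have
$$\ell(Y_k)=\psi_k+\frac{\|Y_k-a\|^2-\|Y_k-y_k\|^2}{2\kappa},\qquad \frac{\|Y_k-y_k\|^2}{2\kappa}\le\Phi_k-\psi_k.\tag{12}$$

Suppose that $k$ is live and $\Phi_k<h$. By (12), the mean depth $\ell(Y_k)$ exceeds $h/2$.

In an exchange, the first two terms on the right of (11) sum to at most
$$-\frac h{4m}+\frac{4\kappa}{m^2}\le-\frac h{8m}.$$
Before a transport, all depths are within $h/4$ of their mean, so $t>h/4$. By Lemma 3.2, those two terms then sum to at most
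$$\frac\eta m-\frac1m\Big(\frac t2-\frac\kappa m\Big)\|u'-u\|^2\le\frac\eta m.$$

There are at most $JN$ transports, and $\psi_0+JN\eta/m<h$. By induction, $\psi_k\le\Phi_k<h$ throughout. If $k$ is live and $e_k$ exchanges have occurred, then $\Phi_k>3h/4$ gives
$$\frac{e_kh}{8m}+\frac1{2\kappa J}\sum_{l=1}^kQ_l<\frac h4.$$
Thus at most $2m$ exchanges occur in all, and $\sum_{l\le k}Q_l\le JR^2/2$ for live $k$.

The number of replacements is at most $JN+2m<2^J$. Every index interval is therefore a union of at most $2J$ dyadic intervals of length less than $2^J$. Non-overlapping intervals use different dyadic intervals. By the Cauchy–Schwarz inequality,
$$V(y)^2\le2J\sum_lQ_l\le J^2R^2.$$
Now (9) gives $V(Y)\le3JR$. Since $Y_0=y_0$ and $\|y_0-a\|<3R$ by (7), we get $\|Y_k-a\|\le6JR$. Finally, (12) yields
$$t\le h+18J^2h+h/4+\eta\le20J^2h.\qquad∎$$

**Lemma 3.6.** Under (8), at most $4m$ labels are issued.

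*Proof.* Let $L$ be the final number of labels. Fix a size $b$ and put $\varrho=\tau b\Lambda$. Consider a completed round of a group of this size, and let $\omega$ be the squared 2-variation of its recorded targets. Active labels have $\|\zeta_i\|\le\varrho$, and $s_b\le\tau b$. By Lemma 2.4, the round increases $\sum_i\|\zeta_i\|^2$ by at most
$$2\tau bJ\varrho\sqrt{b\omega}+\tau^2b^3\omega.$$

All groups of size $b$ together complete at most $N/b$ rounds. These rounds occupy disjoint intervals of ticks, so $\sum\omega\le\Lambda^2/16$ by Lemma 3.5. A deactivated label keeps a vector of norm greater than $\varrho$. Hence the number of deactivations in groups of size $b$ is at most
$$\frac1{\varrho^2}\Big(2\tau bJ\varrho\sqrt N\,\frac\Lambda4+\tau^2b^3\frac{\Lambda^2}{16}\Big)=\frac{J\sqrt N}2+\frac b{16}.$$
Every label after the first $m$ is due to an exchange or a deactivation. Summing over $b\le L$ and using (10), we obtain $L\le3m+m/2+L/8$. Therefore $L\le4m$. ∎

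**Theorem 3.7.** Under (8), Algorithm 1 makes at most $2J^6mR/\rho$ queries, and $\|x'-x\|\le R/200$. Moreover:

(i) if it stops early, the new bundle lies in $B(x',(1+J^{-4})\rho)$ and has $\psi(a,\kappa)\le3h/4$;

(ii) otherwise, the new bundle lies in $B(x',(1-\frac12J^{-2}+J^{-4})\rho)$ and has $\psi(a,\kappa)<h$.

*Proof.* The query count and the bounds on $\psi$ have been proved. All centres and live targets lie in $B(a,6JR)$, which has diameter $\Lambda$. Thus $\|x'-x\|\le\tau N\Lambda=12R/J\le R/200$.

Fix a final pair, and trace its ancestors back through transports and copies to an initial point $\bar w_0$. Along this line, define $\hat w$ by omitting the term $tu$ in every transport. Thus $\hat w$ starts at $\bar w_0$, and a transport replaces it by $(1-s_b)\hat w+s_bY(i)$. By Lemma 3.5, $\hat w$ stays in $B(a,6JR)$ and within $20J^2h$ of the actual point. We compare it with
$$\bar w_n=(1-\tau)\bar w_{n-1}+\tau Z_n,\qquad\text{for which}\qquad \|\bar w_n-x_n\|\le(1-\tau)^n\rho.\tag{13}$$

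At the start of each tick, the ancestor has a label and a group. Call a maximal run of ticks with the same label and group a *stay*. A fresh label belongs to no earlier group, and vanished groups do not return. So every stay begins when its group is formed, and different stays have different groups. These groups are dyadic subintervals of $\{1,\dots,4m\}$ by Lemma 3.6. Therefore
$$\sum_{\text{stays}}b\le4mJ.\tag{14}$$

Consider a stay with label $i$ and group size $b$. In each of its rounds except the last, the ancestor is transported exactly once and its label remains active. Over such a round, the error $d=\hat w-\bar w$ becomes
$$(1-s_b)d+s_b(Y(i)-\tilde Y)+s_b(\tilde Y-\bar Z).\tag{15}$$
Here $\bar Z$ is a weighted mean of the $b$ points $Z_n$ of the round, with every weight at least $(1-\tau b)/b$.

The middle terms in (15), with their subsequent contractions, accumulate exactly to $\zeta_i$. This vector has norm at most $\tau b\Lambda$ when the last round of the stay begins. In that last round, which may be incomplete, $\hat w$ and $\bar w$ each move by at most $\tau b\Lambda$. Apart from the last terms in (15), a stay therefore increases $\|d\|$ by at most $3\tau b\Lambda$.

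Let $o_n$ be the diameter of the set of live targets during tick $n$. Then
$$s_b\|\tilde Y-\bar Z\|\le\tau\sum_{n\text{ in the round}}o_n+(\tau b)^2\Lambda.$$
We have $\sum_no_n\le\sqrt N\Lambda\le m\Lambda$, $b\le4m$ and $\tau N\le1$. So these terms sum to at most $5\tau m\Lambda$ along the whole line of ancestors.

By (14), the distance from the final point to the final $\bar w_n$ is at most
$$17\tau mJ\Lambda+20J^2h\le224\rho J^{-5}\le\rho J^{-4}.$$
Combine this with (13). In case (ii), use $(1-\tau)^N\le1-\frac12J^{-2}$. ∎

## 4. Upper complexity bound

Each early stop will let us work at a smaller scale $R$. Once $R$ is comparable with the radius of the bundle, a direct contraction is available. It combines Lemma 3.2 with a cutting argument of the kind used in [15].

**Lemma 4.1.** Let a bundle lie in $B(x,\rho)$, and put $\sigma=\rho/20$. Suppose that $0<h\le\sigma$, $m\ge\sigma^2/(8h^2)$, and $\ell<h$ on $B(x,4\rho)$. Then $O(m)$ queries produce a point $z\in B(x,4\rho)$ and a bundle lying in $B(\frac34x+\frac14z,\frac45\rho)$ with
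$$\|g\|\le160h/\rho,\qquad \ell(z)\le2h.$$

*Proof.* Put $\lambda=\sigma^2/(8mh)\le h$ and start with $z=x$. A *pass* starts with $d_0=0$. At step $i$, set $y_i=z-2d_i$ and choose a pair $(w,u)$ of the given bundle whose depth at $y_i$ is less than $h$. Query
$$w_i'=\tfrac34w+\tfrac14(y_i+hu),$$
and set $d_{i+1}=d_i+\lambda u_i'$. The pass ends at the first $n$ for which $\|d_n\|\ge\sigma$ or $n=m$. If $\|d_n\|\ge\sigma$, the pass *fails*: replace $z$ by $z-d_n$ and start another. Otherwise return the $m$ new pairs.

By Lemma 3.2, $\langle u_i',w_i'-y_i\rangle\le h$. Thus every pass satisfies
$$\lambda\sum_{i<n}\langle u_i',w_i'-z\rangle\le n\lambda(h+\lambda)-\|d_n\|^2\le\frac{\sigma^2}4-\|d_n\|^2.\tag{16}$$

Suppose that all $y_i$ so far lie in $B(x,4\rho)$, so that the required choices were possible. All new points then lie in $B(x,1.8\rho)$. Let $p$ be the point in Lemma 3.3(i) for all new pairs so far. For each failed pass, (16) gives $\langle d_n,z-p\rangle\ge\|d_n\|^2-\sigma^2/4$. Hence
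$$\|z-d_n-p\|^2\le\|z-p\|^2-\sigma^2/2.$$
It follows that $\|z-x\|\le2\|x-p\|\le3.6\rho$, so the next $y_i$ also lies in $B(x,4\rho)$. It also follows that at most $2(1.8\rho)^2/\sigma^2=2592$ passes fail.

In the successful pass, $\|g\|<\sigma/(m\lambda)=160h/\rho$, and (16) gives $\ell(z)\le2h$. The new points are within $\frac34\rho+\frac14(2\sigma+h)<\frac45\rho$ of $\frac34x+\frac14z$. ∎

Let $c$ be a sufficiently large absolute constant. Set
$$J=\lceil c\log_2(2/\varepsilon)\rceil,\qquad h_k=(4/5)^k\varepsilon J^{-8},\qquad r=2h_0,\qquad \kappa=10^6/h_{100},\qquad m=\lceil\kappa^2\rceil,$$
$$\kappa_k=(4/5)^{\max\{k-100,\,0\}}\kappa,\qquad R_k=\sqrt{\kappa_kh_k},\qquad \mu=h_{100}/1000.$$
Then $R_{100}=1000$, $\kappa\mu^2=h_{100}$, and $h_k=\mu R_k$ for $k\ge100$. Also, $m\ge32\kappa_k/h_k$ for all $k$, and $m=O(J^{16}\varepsilon^{-2})$. In particular, $J\ge2400$ and $m^3\le2^J$ when $c$ is large.

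**Algorithm 2**

*Iterative step:*

1. Choose $a\in C$. Form a bundle by querying $w_0=a$ and $w_{i+1}=w_i-(\kappa/m)u_i$ for $0\le i<m-1$. Set $x=a$ and $\rho=3$.

2. If $\rho\le\delta/4$, go to 6. Otherwise set $k=0$ and $\rho'=\rho$.

3. If $R_k<200\rho$, apply Lemma 4.1 with the ball $B(x,\rho')$ and $h=300\mu\rho'$. Replace $x$ by the new centre and go to 5.

4. Set $a_k=a$ if $k\le100$, and $a_k=x$ otherwise. Run Algorithm 1 with the ball $B(x,\rho')$, the anchor $a_k$ and the parameters $\kappa_k,h_k,J$. Replace $x$ by the new centre. If the run stopped early, multiply $\rho'$ by $1+J^{-4}$, increase $k$ by $1$, and return to 3.

5. Multiply $\rho$ by $1-\frac14J^{-2}$ and return to 2.

6. Discard the pairs whose points lie outside $C_r$. Output the projection onto $C$ of any remaining point.

*Exceptional step:* If Lemma 3.3(i) ever fails for a family of pairs already obtained, take $z$ and $\eta_0\le h_0$ from Lemma 3.3(ii). Form a bundle from $w_0=z$ and $w_{i+1}=w_i-\eta_0u_i/\sqrt m$, and go to 6.

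**Theorem 4.2.** Let Conditions (C1)–(C3) hold, and let $0<\varepsilon\le\delta\le1$. Algorithm 2 returns a $(\delta,\varepsilon)$-solution, together with points, values and weights satisfying (3). The number of evaluations of $A$ and projections onto $C$ is
$$O\big(\delta^{-1}\varepsilon^{-2}\log^{24}(2/\varepsilon)\big),$$
with an absolute implied constant.

*Proof.* We claim that, whenever step 2 is reached,
$$\text{the bundle lies in }B(x,\rho),\qquad \rho\le3,\qquad \psi(a,\kappa)<h_0.\tag{17}$$

*Initialization.* Put $\lambda=\kappa/m\le1/\kappa$. Expanding $\|\sum_iu_i\|^2$ gives $\psi(a,\kappa)=\lambda/2<h_0$. If $w_i\in C_r$, then $\|w_{i+1}-a\|\le2$. Otherwise $\|w_{i+1}-a\|^2\le\|w_i-a\|^2+\lambda^2$ by Lemma 3.1. Since $m\lambda^2\le1$, all points lie in $B(a,3)$.

*Admissibility of the runs.* Assume (17) with $\rho>\delta/4$, and consider the *cycle* from step 2 to step 5. Algorithm 1 is run only when $R_k\ge200\rho\ge50\varepsilon$. For large $c$, there are therefore at most $J$ runs in the cycle, and
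$$\rho\le\rho'\le(1+2J^{-3})\rho<4,\qquad h_k\le\rho'J^{-7}.$$
We check the other two requirements in (8) by induction on $k$.

A bundle with $\psi(a,\kappa)<h_0$ has $\ell(a)<r$. By Lemma 3.1, it has a point in $C_r$. Any ball of radius at most $4$ containing it is then contained in $B(a,10)$. For $k\le100$, this applies both before and after the run. For $k<100$, an early stop gives $\psi(a,\kappa)\le3h_k/4<h_{k+1}$. So all runs with $k\le100$ are admissible.

After an admissible run with $k\ge100$, the new ball lies in $B(a_k,R_k/60)$. For $k=100$, this was just shown. For $k>100$, it follows from Theorem 3.7 and $R_k\ge200\rho$. By (7), the new bundle has
$$\|g\|<3\mu.\tag{18}$$
If the run stopped early, then (6) gives, at the new centre $x$,
$$\psi(x,\kappa_{k+1})\le\psi(x,\kappa_k)<\tfrac34h_k+3\mu R_k/60=h_{k+1}.\tag{19}$$
The next run, if there is one, has anchor $x$ and $R_{k+1}\ge\rho'$. So it is admissible too. Moreover, all centres produced in step 4 are within $10+\sum_{k>100}R_k/200=30$ of $a$.

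*End of the cycle.* There are three cases.

Case 1: A run with $k\le100$ finishes without stopping early. Then $\psi(a,\kappa)<h_k\le h_0$.

Case 2: A run with $k>100$ finishes without stopping early. Then $\ell(a_k)<h_{100}$, and (18) gives
$$\psi(a,\kappa)<h_{100}+90\mu+\tfrac92\kappa\mu^2<6h_{100}<h_0.$$

Case 3: Step 3 finds $R_k<200\rho$. Then $k>100$ and $R_k\ge160\rho\ge4\rho'$. By (19) and (6), on $B(x,4\rho')$ we have
$$\ell<\tfrac32h_k<300\mu\rho'.$$
So Lemma 4.1 applies. It gives $\|g\|\le48000\mu$, $\ell(z)\le2400\mu$ and $\|z-a\|\le46$. Consequently,
$$\psi(a,\kappa)<2\cdot10^9h_{100}<h_0,$$
because $(5/4)^{100}>4\cdot10^9$.

In every case, the new radius is at most
$$(1-\tfrac12J^{-2}+J^{-4})(1+2J^{-3})\rho\le(1-\tfrac14J^{-2})\rho.$$
This proves (17).

*Number of queries.* Since $\sum_kR_k=O(1)$, a cycle costs $O(J^6m/\rho)$ queries. The radii decrease geometrically and exceed $\delta/4$, so their reciprocals sum to $O(J^2/\delta)$. The total is
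$$O(J^8m/\delta)=O(J^{24}\delta^{-1}\varepsilon^{-2}).$$
The initial bundle and the exceptional step each add at most $m$ queries.

*Output.* At step 6, the bundle lies in a ball of radius $\delta/4$ and satisfies
$$\ell(y)<r\qquad\forall y\in C.\tag{20}$$
After step 2, this follows from (17), (6) and $1/(2\kappa)<h_0$. After the exceptional step, Lemma 3.3(ii) gives $\|w_i-z\|^2\le i\eta_0^2/m$ for $i\le m$. Thus $\|g\|\le1/\sqrt m$, and $\ell(y)\le\eta_0+2/\sqrt m<r$ on $C$.

Every discarded pair has depth greater than $r$ at every $y\in C$. So some pairs remain, and their mean depth still satisfies (20). Their points are within $\delta/2+r\le\delta$ of the output. For these pairs, write $u_i=v_i/\|v_i\|$ and choose $\alpha_i$ proportional to $1/\|v_i\|$. Since $\|v_i\|\le1$,
$$\sum_i\alpha_i\langle v_i,w_i-y\rangle=\frac{\sum_i\langle u_i,w_i-y\rangle}{\sum_i1/\|v_i\|}\le r\le\varepsilon\qquad\forall y\in C.\qquad∎$$

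**Remark 4.3.** Algorithm 2 uses only the directions of the operator values until the final weights are formed, so it does not need to know $G$. Testing for the exceptional step is a finite computation on stored pairs and uses no evaluation. If $A$ is pseudo-monotone, the test can be omitted. Indeed, the point $z$ in the proof of Lemma 3.3 would satisfy $\langle v,z-w_i\rangle>0$ for $v\in Az$ and all $i\in I$, which is impossible.

## 5. Lower complexity bound

The following example links many copies of the classical nonsmooth worst-case function [20] through a chain of multipliers.

**Example 5.1.** Let $0<\delta\le1/256$ and $0<\varepsilon\le1/10$. Put
$$K=\Big\lfloor\frac1{128\delta}\Big\rfloor,\qquad m=\Big\lfloor\frac1{100\varepsilon^2}\Big\rfloor,\qquad \beta=\frac1{4\sqrt{Km}},\qquad \mathcal K=\{\pi\in\mathbb R^K:\pi_1\ge\dots\ge\pi_K\ge0\}.$$
For $w=(x,p)\in\mathbb R^{K\times m}\times\mathbb R^K$, define
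$$f_k=\beta-\min_jx_{kj},\qquad (\Delta f)_k=f_k-f_{k-1},\qquad \pi=P_{\mathcal K}(p+\Delta f),\qquad F_k=\pi_k-\pi_{k+1}\ge0,$$
where $f_0=0$ and $\pi_{K+1}=0$. Set
$$Mw=\Big\{\Big(\sum_kF_k\xi_k,\ p-\pi\Big):\xi_k\in\partial f_k(x)\Big\},\qquad \nu(w)=(F,\,p-\pi),\qquad A_0w=\frac{Mw}{\max\{\delta,\|\nu(w)\|\}}.$$
An evaluation uses $\xi_k=-e_{kj}$, where $j$ is the first index attaining the minimum in block $k$.

**Lemma 5.2.** The operator $M$ is monotone and vanishes at a point $w^*$ of norm $1/4$. All values of $A_0$ have norm at most $1$. If the last block of $x$ is zero, then every element of $\operatorname{conv}A_0(B((x,p),\delta))$ has norm at least $1/(2\sqrt m)$.

*Proof.* Let $v\in Mw$ and $v'\in Mw'$. The subgradient inequalities and summation by parts give
$$\langle v-v',w-w'\rangle\ge\langle\pi-\pi',\Delta f-\Delta f'\rangle+\|p-p'\|^2-\langle\pi-\pi',p-p'\rangle.$$
By firm nonexpansiveness of $P_{\mathcal K}$, the right side is at least $\|(p-p')-(\pi-\pi')\|^2\ge0$. We can take $w^*=(\beta\mathbf 1,0)$.

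The vector $\xi_k$ is supported on block $k$, has norm at most $1$, and has coordinate sum $-1$. In particular, $\|v\|\le\|\nu(w)\|$, which bounds $A_0$. The maps $\pi$, $F$ and $p-\pi$ have Lipschitz constants at most $3$, $6$ and $4$. So $\nu$ is $8$-Lipschitz.

Let $g$ be a convex combination of values of $A_0$ at points $w_i$ of the given ball. We can write $g=\gamma\bar v$, where $\bar v=\sum_i\alpha_iv_i$ is a convex combination of values $v_i\in Mw_i$ and
$$\gamma^{-1}\le\max_i\max\{\delta,\|\nu(w_i)\|\}.$$
Summing coordinates in each block shows that $\|\sum_i\alpha_i\nu(w_i)\|\le\sqrt m\,\|\bar v\|$. Hence
$$\gamma^{-1}\le\sqrt m\,\|\bar v\|+16\delta.\tag{21}$$

Since $\mathbf 1\in\mathcal K$, the projection inequality gives $\langle p-\pi,\mathbf 1\rangle\le-f_K$. On the ball, $f_K\ge\beta-\delta/\sqrt m\ge\beta/2$. Therefore
$$\|\bar v\|\ge\frac\beta{2\sqrt K}=\frac1{8K\sqrt m}\ge\frac{16\delta}{\sqrt m}.$$
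By (21), $\gamma^{-1}\le2\sqrt m\,\|\bar v\|$, as required. ∎

**Theorem 5.3.** Let $0<\delta\le1/256$, $0<\varepsilon\le1/10$, $\dim H\ge\delta^{-1}\varepsilon^{-2}$, $C=B(0,1/2)$ and $D=G=1$. For every deterministic algorithm making at most $10^{-5}\delta^{-1}\varepsilon^{-2}$ evaluations, there is an operator $A$ on $H$, with a fixed selection of its values, for which the output is not a $(\delta,\varepsilon)$-solution. This operator is bounded by $1$ and has a Minty solution. It is a continuous positive multiple of a monotone operator, and hence pseudo-monotone.

*Proof.* Order the coordinates of $x$ block by block. Let $E_n$ be spanned by the first $n$ of them and the first $\lceil n/m\rceil$ coordinates of $p$.

We first show that, for $n<Km$, an evaluation of $A_0$ at a point of $E_n$ lies in $E_{n+1}$. Let $k$ be the block containing coordinate $n+1$. Then $f_k\ge\beta$, while $f_j=\beta$ and $p_j=0$ for $j>k$. Thus $(p+\Delta f)_j\le0$ for $j>k$. Setting these coordinates of $\pi$ to zero preserves membership in $\mathcal K$ and does not increase the distance to $p+\Delta f$. Hence $\pi_j=0$ for $j>k$. Finally, the first minimizing coordinate in block $k$ comes no later than coordinate $n+1$. This proves the assertion.

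Put $T=(K-1)m\ge10^{-5}\delta^{-1}\varepsilon^{-2}$. We may assume that the algorithm makes exactly $T$ evaluations. We construct a linear isometry $U:\mathbb R^{Km+K}\to H$ while it runs, and set $A=UA_0U^*$.

At evaluation $n$, choose the columns of $U$ that belong to $E_n$ but not to $E_{n-1}$. Take them orthogonal to all earlier columns and to the first $n$ evaluation points. At the end, choose the remaining columns orthogonal also to the output $z$. The dimension assumption leaves room for these choices.

Then $U^*$ maps evaluation point $n$ into $E_{n-1}$. Its answer uses only columns already chosen, so all answers agree with the final operator $A$. Also $U^*z\in E_T$, so the last block of $U^*z$ is zero.

Consider any points $w_i\in B(z,\delta)$, values $v_i\in Aw_i$ and convex weights $\alpha_i$. By Lemma 5.2, $g=\sum_i\alpha_iv_i$ has norm at least $1/(2\sqrt m)\ge5\varepsilon$. Monotonicity of $M$ gives $\langle v,w-Uw^*\rangle\ge0$ for all $w\in H$ and $v\in Aw$, so $Uw^*$ is a Minty solution. At the point $y=Uw^*-g/(4\|g\|)$ of $C$,
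$$\sum_i\alpha_i\langle v_i,w_i-y\rangle\ge\|g\|/4>\varepsilon.$$
Thus (3) fails. ∎

For comparison, we record the bound for monotone operators. The method is the recursive regularization of Allen-Zhu [1], also used in [9, 10].

**Proposition 5.4.** Let (C1) and (C3) hold, let $0<\delta,\varepsilon\le1$, and let $A$ be maximal monotone with domain $H$. A deterministic method finds a $(\delta,\varepsilon)$-solution with $O(\varepsilon^{-2}\log^3(2/\delta))$ evaluations.

*Proof.* Take $D=G=1$, and let $N_C$ be the normal cone. Given $z\in H$ and $\lambda>0$, let $x^*$ be the unique point with $\lambda(z-x^*)\in(A+N_C)x^*$. From $w_0\in C$, iterate
$$w_{i+1}=P_C\Big(\frac{iw_i+z-v_i/\lambda}{i+1}\Big),\qquad v_i\in Aw_i.$$
For a suitable value in $Ax^*$, the point $x^*$ is fixed by every step. Monotonicity gives
$$(i+1)^2\|w_{i+1}-x^*\|^2\le i^2\|w_i-x^*\|^2+4/\lambda^2.$$
So $\|w_n-x^*\|\le2/(\lambda\sqrt n)$.

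Put $K=\lceil\log_2(2/\delta)\rceil$ and $n=\lceil(4K/\varepsilon)^2\rceil$, and choose $z_0\in C$. For $k=0,\dots,K$, run $n$ steps with $z_k$ and $\lambda_k=2^{k-1}\varepsilon$. Call the result $x_k$ and the exact point $x_k^*$, and set $z_{k+1}=(z_k+x_k)/2$.

The vectors $e_k=\lambda_k(z_k-x_k^*)\in(A+N_C)x_k^*$ satisfy $\|e_0\|\le\varepsilon/2$ and
$$e_{k+1}-e_k+2\lambda_k(x_{k+1}^*-x_k^*)=\lambda_k(x_k-x_k^*).$$
Monotonicity yields $\|e_{k+1}-e_k\|\le2/\sqrt n$. Hence $\|e_K\|\le\varepsilon$, and $\|x_K-x_K^*\|\le\delta$. Thus $x_K$ satisfies Definition 2.2 with the single point $x_K^*$. ∎

**Remark 5.5.** Theorems 4.2 and 5.3 agree up to a logarithmic factor whenever $\varepsilon\le\delta\le1/256$. We have not tried to reduce the power of the logarithm. We do not determine the complexity when $\varepsilon$ is much larger than $\delta$, and the lower bound is proved only for deterministic algorithms.

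## References

[1] Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, NeurIPS, 2018.

[2] I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[3] D. Aussel, N. Hadjisavvas, On quasimonotone variational inequalities, J. Optim. Theory Appl. 121 (2004), 445–450.

[4] T. Q. Bao, P. Q. Khanh, A projection-type algorithm for pseudomonotone nonlipschitzian multivalued variational inequalities, in: Generalized Convexity, Generalized Monotonicity and Applications, Springer, 2005.

[5] J. L. Bentley, J. B. Saxe, Decomposable searching problems I. Static-to-dynamic transformation, J. Algorithms 1 (1980), 301–358.

[6] R. S. Burachik, R. Díaz Millán, A projection algorithm for non-monotone variational inequalities, arXiv:1609.09569.

[7] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020). (The adaptive choice of $U$ in Theorem 5.3 follows this paper and [20].)

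[8] Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl. 148 (2011), 318–335.

[9] L. Chen, L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, J. Mach. Learn. Res. 25 (2024).

[10] D. Davis, D. Drusvyatskiy, Complexity of finding near-stationary points of convex functions stochastically, preprint, 2018.

[11] Y. Ding, Y. Yuan, Exponential deterministic query complexity of Goldstein stationarity, arXiv:2609.38082.

[12] K. Fan, A generalization of Tychonoff's fixed point theorem, Math. Ann. 142 (1961), 305–310.

[13] A. A. Goldstein, Optimization of Lipschitz continuous functions, Math. Program. 13 (1977), 14–22.

[14] N. Harvey, S. Samadi, Near-optimal herding, COLT, 2014.

[15] I. V. Konnov, Combined Relaxation Methods for Variational Inequalities, Springer, 2001.

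[16] G. Kornowski, The complexity of finding stationary points in nonsmooth nonconvex optimization, arXiv:2609.17780.

[17] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekon. Mat. Metody 12 (1976), 747–756.

[18] H. Li, X. Wang, Subgradient extragradient method with double inertial steps for quasi-monotone variational inequalities, Filomat 37 (2023).

[19] H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, Comput. Optim. Appl. 77 (2020), 491–508.

[20] A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[21] A. Soleymani, G. Farina, P. Jaillet, Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691.

[22] M. Wang, H. Liu, J. Yang, A reconsideration of quasimonotone variational inequality problems, arXiv:2506.09389.

[23] Y. Yao, O. S. Iyiola, Y. Shehu, Subgradient extragradient method with double inertial steps for variational inequalities, J. Sci. Comput. 90 (2022).

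[24] M. Ye, Y. He, A double projection method for solving variational inequalities without monotonicity, Comput. Optim. Appl. 60 (2015), 141–150.

[25] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie, Complexity of finding stationary points of nonconvex nonsmooth functions, ICML, 2020.
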